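# Horizon-Free $\epsilon$-Nash Equilibria with Individual-State Observations: The Sharp Rate $1/\log N$ for Two Classes of Mean Field Games on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the agents of a large stochastic game are coupled through their dynamics, the usual $\epsilon$-Nash estimates for decentralized strategies grow exponentially with the horizon. We determine the rate that survives uniformly in the horizon for $N$ diffusing agents on the circle, with additive controls of sufficiently large range and time-averaged costs. Two classes are treated. In the first, each agent observes its own state exactly and the interaction is any Lipschitz function. In the second, each agent has an arbitrary Lipschitz sensor in white noise and the interaction is a translation-invariant trigonometric polynomial. In both, and for every horizon, privately randomized decentralized strategies form a $C/\log N$-Nash equilibrium against deviations that use the observations of all agents. No stability, monotonicity or gain condition is assumed. The rate is sharp in each class. We give a Kuramoto game with a unique mean field solution in which every decentralized profile has error at least $c/\log N$ when $C\log N\le T\le cN/\log^2N$.

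## 1. Introduction

A central conclusion of mean field game (MFG) theory, initiated by Huang, Malhamé and Caines [5] and by Lasry and Lions [9], is that an agent in a large population needs only its own state and a precomputed mean field. Şen and Caines [12] extended this conclusion to nonlinear systems in which each agent observes its own state in noise. They assume regularity of an infinite dimensional Bellman equation and a gain condition, and they obtain an $\epsilon$-Nash equilibrium in which a deviating agent may use the observations of the whole population. Their $\epsilon$ therefore bounds the value of information about the other agents. See [17] for recent work on partially observed MFG over a fixed horizon.

The estimates in [5, 12] come from Gronwall's lemma, and they give no information once the horizon $T$ exceeds a multiple of $\log N$. Long horizons are understood when the dynamics are uncoupled, as in the ergodic games of [9] and the oscillator games of [2, 16]. With coupled dynamics, approximation uniformly in time is available under stability hypotheses [3]. Without such hypotheses the MFG strategy can fail: Yardim, Goldman and He [15] give a finite game in which its error per unit time becomes of order one after a time of order $\log N$. Their lower bound concerns that one strategy. An unstable mean field can be stabilized by feedback of the population distribution [6], but a decentralized agent does not observe this distribution. The question is thus whether *any* decentralized strategy is nearly an equilibrium over arbitrary horizons, and with what error.

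We answer this for scalar agents on the circle with nondegenerate noise and additive controls of sufficiently large range. Let $\epsilon(N,T)$ be the least Nash error per unit time of a privately randomized decentralized profile, with centralized deviations as in [12]. Theorem 5.1 states that
$$\sup_{T>0}\epsilon(N,T)\le C/\log N$$
in two cases: exact observation of the agent's own state with any Lipschitz interaction, and noisy observation with a translation-invariant trigonometric polynomial interaction. Theorem 7.1 gives, in both cases, a game with a unique MFG solution for which $\epsilon(N,T)\ge c/\log N$ when $C\log N\le T\le cN/\log^2N$. This lower bound covers all measurable strategies, with unlimited memory and possibly different for different agents. General interactions with noisy observations are not covered.

The proofs have three technical steps. First, we show that under arbitrary decentralized strategies the empirical measure solves a deterministic equation up to an error of order $\sqrt{(1+t)/N}$, with no exponential factor. This combines a change of measure, as in [8], with the removal of two agents, an idea borrowed from the cavity method [10]. The negligibility of one agent under noise is in the spirit of [4].

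Second, we construct a decentralized maneuver of bounded duration that *squares* the distance between the population and a nominal distribution, although no agent knows this distance. Performing it at intervals of order $\log N$ yields the upper bound. Desynchronizing pulses are familiar in oscillator control [14]; the point here is exact cancellation to first order. The concavity argument used to bound the cost of an interruption goes back to Platzman [11].

Third, we show that no decentralized strategy can hold a population at an unstable uniform distribution with small controls. Logarithmic escape times are classical for a fixed dynamical system [7], but here the strategies, and hence the system, may depend arbitrarily on $N$.

Section 2 formulates the game. Section 3 contains the McKean–Vlasov estimates and the control problem of the generic agent. Section 4 constructs the maneuver, and Section 5 proves the upper bound. Section 6 proves the instability theorem, and Section 7 applies it to the example. Section 8 compares other solution concepts, and Section 9 concludes.

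We use the following notation. The circle is $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mu_*$ is its uniform law. Densities and integrals $dx$ on $\mathbb T$ refer to $\mu_*$. We write $\|\cdot\|$ for the total variation norm, $W$ for the 1-Wasserstein distance, $\langle g,\mu\rangle=\int g\,d\mu$ and $f[x,\mu]=\int f(x,x')\mu(dx')$, and similarly for $L[x,u,\mu]$. Positive constants $c,C$ may change from line to line. They never depend on $N$, $T$ or the strategies.

## 2. Games with Uniform Agents and Individual-State Observations

The states $z_i(t)\in\mathbb T$, $1\le i\le N$, satisfy
$$dz_i=\big(f[z_i,\mu^N_t]+u_i\big)dt+\sigma\,dw_i,\qquad \mu_t^N=\frac1N\sum_{j=1}^N\delta_{z_j(t)},\tag{2.1}$$
and agent $i$ minimizes
$$J_i(u_i,u_{-i})=\frac1T\,\mathbb E\int_0^TL[z_i(t),u_i(t),\mu^N_t]\,dt .$$
Its observation is either *exact*, meaning $y_i=z_i$, or *noisy*, meaning
$$dy_i=h(z_i)\,dt+d\nu_i,\qquad y_i(0)=0,$$
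with $h:\mathbb T\to\mathbb R^d$ Lipschitz. The case $h=0$ is allowed. Each agent also has a private random seed $\xi_i$, uniform on $[0,1]$. The following assumptions hold throughout.

- **(A0)** $\sigma>0$. The initial states have a common law $\mu_0$. The initial states, the seeds and the standard Brownian motions $w_i,\nu_i$ are independent.
- **(A1)** The controls take values in $U=[-\bar u,\bar u]$ and $f$ is Lipschitz. The cost $L(x,u,x')$ is bounded, measurable, and Lipschitz in $x'$ uniformly in $(x,u)$.

A strategy of agent $i$ is a progressively measurable functional. It is *decentralized* if it depends only on $(\xi_i,y_i)$, and *centralized* if it depends on $(\xi_i,y_1,\dots,y_N)$. It is *local* if it depends only on $\omega_i=(\xi_i,z_i,y_i)$. All drifts are bounded, so Girsanov's theorem gives a unique weak solution for every profile.

**Definition 2.1.** The Nash error of the game is
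$$\epsilon(N,T)=\inf_{u\ \text{decentralized}}\ \max_i\Big(J_i(u_i,u_{-i})-\inf_{v\ \text{centralized}}J_i(v,u_{-i})\Big).$$

This is the information pattern of [12], with private randomization allowed and no Lipschitz restriction on strategies. The upper bound requires one of the following assumptions.

- **(A2)** The observations are exact.
- **(A3)** The observations are noisy, and $f(x,x')=F(x'-x)$ for a real trigonometric polynomial $F(x)=\sum_{n\ne0}F_ne^{inx}$.

We write **(A3′)** for the weaker form of (A3) in which $F$ need only satisfy $\sum|nF_n|<\infty$. For translation-invariant interactions we put
$$S=\{n\ge1:F_n\neq0\},\qquad \beta_n=inF_n,\qquad \sigma_n=\sigma^2n^2/2 .$$

## 3. McKean–Vlasov Approximation for Measurable Strategies

### 3.1. Estimates that are uniform over strategies

A *field* is a bounded measurable function $a(t,x)$. For one agent with a given local strategy and initial law, let $Q^a$ be the law of $\omega=(\xi,z,y)$ when $f[z,\mu_t^N]$ is replaced by $a(t,z)$.

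If two systems differ only by a change $\vartheta$ in the vector of state drifts, their relative entropy is $(2\sigma^2)^{-1}\mathbb E\int|\vartheta|^2dt$. Relative entropy dominates the squared Hellinger distance, and also half the squared total variation distance. By the Cauchy–Schwarz inequality, every bounded functional $\psi$ of $\omega$ up to time $t$ therefore satisfies
$$|Q^a\psi-Q^{a'}\psi|\le C\big(Q^a|\psi|^2+Q^{a'}|\psi|^2\big)^{1/2}\Big(\int_0^t\|a_r-a'_r\|_\infty^2dr\Big)^{1/2}.\tag{3.1}$$

In this subsection the initial states are independent, with arbitrary and possibly different laws. The constants depend only on $f$ and $\sigma$.

**Lemma 3.1.** *Let agent $i$ use any progressively measurable control, and let the others use local strategies. Let $P$ be the law of the system on $[0,t]$, and let $P^{-i}$ be the law obtained by deleting the term $f(\cdot,z_i)/N$ from every drift. Then $\|P-P^{-i}\|\le C\sqrt{t/N}$. Under $P^{-i}$ the law of $(\omega_j)_{j\ne i}$ does not depend on $u_i$. Given $(\omega_j)_{j\ne i}$, agent $i$ evolves as a single agent in the field that these paths generate.*

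*Proof.* Each of the $N$ drifts changes by at most $\|f\|_\infty/N$, so the relative entropy is at most $Ct/N$. The Girsanov density of $P^{-i}$ is a product of two factors. One involves only the other agents, and the other integrates to one in $\omega_i$. This gives the remaining assertions. ∎

**Lemma 3.2.** *Let all agents use bounded local strategies, and put $a^N(t,x)=f[x,\mu_t^N]$. Let $\psi_j$ be a complex functional of $\omega_j$ up to time $t$, with $|\psi_j|\le1$. Then*
$$\mathbb E\Big|\frac1N\sum_j\big(\psi_j-Q_j^{a^N}\psi_j\big)\Big|^2\le\frac{C(1+t)}N .$$
*Here $Q_j^{a^N}\psi_j$ is the function $a\mapsto Q_j^a\psi_j$ evaluated at the random field $a^N$.*

*Proof.* We may assume $t\le N$. It suffices to bound each off-diagonal term of the square by $C(1+t)/N$. Fix $i\ne j$, and set
$$a^\circ=\frac1N\sum_{k\neq i,j}f(\cdot,z_k),\qquad A_l=\psi_l-Q_l^{a^\circ}\psi_l\quad(l=i,j).$$
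By (3.1), replacing $a^N$ with $a^\circ$ causes an error of at most $C\sqrt t/N$. It remains to bound $\mathbb E[A_i\bar A_j]$.

Let $P^\circ$ be the law under which every agent is driven by $a^\circ$, and let $\mathcal B=\sigma(\omega_k:k\ne i,j)$. As in Lemma 3.1, under $P^\circ$ and given $\mathcal B$, the paths $\omega_i,\omega_j$ are independent with laws $Q_i^{a^\circ},Q_j^{a^\circ}$. Thus $A_i$ and $A_j$ are conditionally independent and centered.

The density $Z=dP/dP^\circ$ is the stochastic exponential of $M=M^i+M^j+M'$. Here
$$M^l=\frac1{\sigma N}\sum_{k\ne i,j}\int f(z_k,z_l)\,dw_k^\circ\qquad(l=i,j),$$
the $w_k^\circ$ are the driving Brownian motions under $P^\circ$, and $M'$ collects the integrals against $w_i^\circ$ and $w_j^\circ$. We have $d\langle M\rangle\le C\,dt/N$ and $\langle M'\rangle_t\le Ct/N^2$. Hence
$$\mathbb E^\circ|Z_t-1-M_t|^2=\mathbb E^\circ\int_0^t(Z-1)^2d\langle M\rangle\le C(t/N)^2 .$$
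The variable $M^l_t$ is measurable with respect to $\mathcal B\vee\sigma(\omega_l)$, so
$$\mathbb E^\circ\big[A_i\bar A_j(1+M_t^i+M_t^j)\big]=0.$$
Therefore $|\mathbb E[A_i\bar A_j]|\le C(t+\sqrt t)/N$. ∎

A *stage* is a decentralized strategy on a finite interval that uses only a fresh seed and the observations made during that interval. In the noisy case these are the increments of $y$. One uniform seed supplies countably many fresh ones.

The *flow* of a stage from an initial law $p$ is the family $(\mu_t)$ such that $\mu_t$ is the law of $z(t)$ in the field $f[\cdot,\mu]$. It exists and is unique by (3.1) and Picard iteration. A stage thus maps $p$ to a terminal law, and concatenating stages composes these maps. A *pause* is the stage of length one with $u=0$, and its map is denoted by $\Pi$.

**Lemma 3.3.** *There are $C,C_0>0$ such that the following hold for every stage.*

*(i) The flows from $p$ and $p'$ satisfy $\|\mu_t-\mu'_t\|\le Ce^{C_0t}\|p-p'\|$.*

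*(ii) $\|\Pi p-\Pi p'\|\le C\,W(p,p')$.*

*(iii) Let all agents except possibly one use the stage. Let $\mu$ be the flow from the average of the $N$ initial laws. Then, for every measurable $g$ with $|g|\le1$,*
$$\mathbb E|\langle g,\mu_t^N-\mu_t\rangle|+\mathbb E\,W(\mu_t^N,\mu_t)\le Ce^{C_0t}N^{-1/4}.$$

*Proof.* (i) By (3.1), $\|\mu_t-\mu_t'\|^2\le2\|p-p'\|^2+C\int_0^t\|\mu_r-\mu'_r\|^2dr$. Apply Gronwall's lemma.

(ii) Synchronous coupling gives $W(\mu_t,\mu'_t)\le CW(p,p')$ on $[0,1]$. By (3.1), it is then enough to compare two initial points $x,x'$ in the same Lipschitz field $a$. If $z$ starts at $x$, then $\tilde z(t)=z(t)+(1-t)(x'-x)$ starts at $x'$ and ends at $z(1)$. Its drift differs from $a(t,\tilde z)$ by at most $C|x-x'|$. The entropy bound shows that the two terminal laws differ by at most $C|x-x'|$. Integrate over an optimal coupling of $p$ and $p'$.

(iii) Suppose first that nobody deviates. Lemma 3.2 and (3.1) give
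$$\mathbb E|\langle g,\mu_t^N-\mu_t\rangle|^2\le \frac{C(1+t)}N+C\int_0^t\mathbb E\,W(\mu^N_r,\mu_r)^2dr .$$
Also $W(\mu,\mu')^2\le\sum_{n\ne0}n^{-2}|\langle e^{in\cdot},\mu-\mu'\rangle|^2$. Gronwall's lemma now bounds both second moments by $Ce^{Ct}/N$. By Lemma 3.1, a deviation changes them by at most $C\sqrt{t/N}+C/N$. ∎

### 3.2. The control problem of the generic agent

For a continuous family of laws $(\mu_r)_{r\le\tau}$, define
$$V(t,p)=\inf\ \mathbb E\int_t^\tau L[z,u,\mu_r]\,dr .$$
The infimum is over stages on $[t,\tau]$, with $z(t)\sim p$ and field $f[\cdot,\mu]$.

**Lemma 3.4.** *For all $\tau,\varepsilon>0$ and every $p$, there is a stage of length $\tau$ whose cost against its own flow from $p$ is at most $V(0,p)+\varepsilon$.*

*Proof.* Let $\mathcal K$ be the set of families of laws that start at $p$ and satisfy
$$W(\mu_t,\mu_r)\le(\|f\|_\infty+\bar u)|t-r|+\sigma|t-r|^{1/2}.$$
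It is convex, and compact for the metric $\sup_tW$. By (3.1) and (A1), the cost of a stage is Lipschitz in $\mu\in\mathcal K$, uniformly over stages. So there are finitely many open sets $O_k$ covering $\mathcal K$, and stages $\phi_k$ such that $\phi_k$ is $\varepsilon$-optimal throughout $O_k$.

Take a subordinate partition of unity $(\alpha_k)$. Map $\mu$ to the marginal laws, in the field $f[\cdot,\mu]$, of an agent who selects $\phi_k$ with probability $\alpha_k(\mu)$. This is a continuous self-map of $\mathcal K$. A Schauder fixed point gives the required stage. ∎

The next lemma shows that knowledge of one's initial state has bounded value.

**Lemma 3.5.** *For all $p,p'$ we have $V(0,p)\le V(0,p')+C$, where $C$ does not depend on $\tau$ or $\mu$.*

*Proof.* Let $p_t$ be the law of $z(t)$ when $z(0)\sim p$ and $u=0$. Put $\overline V_t=V(t,p_t)$ and $\underline V_t=\inf_{p'}V(t,p')$. For $t+1\le\tau$, waiting one unit of time gives $\overline V_t\le\|L\|_\infty+\overline V_{t+1}$. We claim that
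$$\underline V_t\ge-\|L\|_\infty+c\,\overline V_{t+1}+(1-c)\underline V_{t+1}.\tag{3.2}$$
Granting this, $\overline V_t-\underline V_t\le2\|L\|_\infty+(1-c)(\overline V_{t+1}-\underline V_{t+1})$. The difference is at most $2\|L\|_\infty$ when $\tau-t\le1$, so it is at most $2\|L\|_\infty/c$ at time zero.

To prove (3.2), we use the Gaussian upper bound for transition densities of diffusions with bounded drift [1]. It gives $p_{t+1}\le C\mu_*$. Fix a stage, its seed and $z(t)=x$, and relabel $[t,t+1]$ as $[0,1]$.

Consider noisy observations first. Take the reference measure under which $(z-x)/\sigma$ and $y$ are independent Brownian motions. Writing $b$ for the total drift of $z$, the log-likelihood is
$$\sigma^{-2}\int b\,dz+\int h(z)\cdot dy-\frac12\int\big(\sigma^{-2}b^2+|h(z)|^2\big)dr .$$
Condition on $y$ and on the lifted endpoint $z(1)=z'\in[x,x+2\pi)$. The drift of the resulting Brownian bridge has bounded expected total variation. Hence the first and last terms have bounded conditional means.

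The middle term has conditional mean $X(z')=\int\bar h(r,z')\cdot dy$, where $\bar h$ is the bridge average of $h$. This average is bounded and Lipschitz in $z'$. By the Itô isometry and the Sobolev embedding, $\mathbb E\sup_{z'}|X|\le C$ under Wiener measure. Jensen's inequality shows that the joint density of $(y,z(1))$, relative to Wiener measure times $\mu_*$, is at least $c\,e^{-\sup|X|}$. The Wiener integral of this lower bound is at least a positive constant, again by Jensen's inequality.

Consequently the conditional law of the final state given $y$ dominates $\alpha(y)p_{t+1}$, where $\mathbb E\alpha\ge c$. Given $y$, the continuation is a stage, and its cost is linear in the law of its initial state. That cost is therefore at least $\alpha\overline V_{t+1}+(1-\alpha)\underline V_{t+1}$. Taking expectations proves (3.2).

For exact observations, the same computation without the terms in $y$ shows that the law of the final state dominates $c\,p_{t+1}$. The earlier path can be resampled from that state and a fresh seed. So the continuation can be represented as a stage, and (3.2) follows in the same way. ∎

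## 4. Resetting the Mean Field

**Proposition 4.1.** *Assume (A2) or (A3). There is $\bar u_0=\bar u_0(f,\sigma)$ such that the following hold when $\bar u\ge\bar u_0$.*

*(i) There is a stage whose map $\mathcal R$ satisfies $\|\mathcal Rp-\mu_*\|\le\frac14\|p-\mu_*\|^2$ for every $p$.*

*(ii) For each $p$ there is a stage that maps $p$ exactly to $\mu_*$. Its duration is bounded independently of $p$.*

*Part (i) also holds under (A3′).*

The proof occupies this section.

### 4.1. Reduction to the linearized flow

Consider a stage of duration at most $2\delta\le1$ whose flow $\bar\mu$ from $\mu_*$ ends at $\mu_*$. Let $\Phi_t(p,b)$ be the law of $z(t)$ with initial law $p$ and field $f[\cdot,\bar\mu]+b$. Define a signed measure $\mathcal D_t(p,b)$ by
$$\langle g,\mathcal D_t(p,b)\rangle=\sigma^{-1}\,\mathbb E\Big[g(z(t))\int_0^tb(r,z(r))\,dw\Big],$$
where the expectation is taken in the field $f[\cdot,\bar\mu]$. It extends bilinearly to signed $p$. For $\|b\|_\infty\le2\|f\|_\infty$, expanding the Girsanov exponential as in Lemma 3.2 gives
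$$\|\mathcal D_t(p,b)\|\le C\sqrt\delta\,\|p\|\|b\|_\infty,\qquad
\|\Phi_t(p,b)-\Phi_t(p,0)-\mathcal D_t(p,b)\|\le C\delta\|b\|_\infty^2.\tag{4.1}$$
The constant depends only on $f$ and $\sigma$. For small $\delta$ and a signed measure $v$ of mass zero, the *linearized flow* is the unique bounded solution of
$$\Delta_t=\Phi_t(v,0)+\mathcal D_t(\mu_*,f[\cdot,\Delta]).\tag{4.2}$$

**Lemma 4.2.** *Let $\delta$ be sufficiently small, depending only on $f$ and $\sigma$. If every linearized flow vanishes at the end of the stage, then the stage satisfies Proposition 4.1(i).*

*Proof.* Let $\mu$ be the flow from $p$, and let $\Delta$ solve (4.2) with $v=p-\mu_*$. Put $X=\sup_t\|\mu_t-\bar\mu_t\|$ and $Y=\sup_t\|\mu_t-\bar\mu_t-\Delta_t\|$. By (3.1), $X\le\|v\|+C\sqrt\delta X$, so $X\le2\|v\|$. By (4.1) and bilinearity,
$$Y\le C\sqrt\delta\,Y+C\sqrt\delta\,\|v\|X+C\delta X^2 .$$
Thus $Y\le C\sqrt\delta\|v\|^2\le\frac14\|v\|^2$. ∎

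### 4.2. Noisy observations

The stages in this subsection do not use the sensor. Let $s_{-n}=\bar s_n$ and $\sum_{n\ne0}|s_n|\le1$. In the *rotation with parameter $s$*, the agent draws $\theta\in[-\pi,\pi]$ with Lebesgue density $(2\pi)^{-1}(1+\sum_{n\neq0} s_ne^{-in\theta})$ and applies $u=\theta/\delta$ on $[0,\delta]$. Put $\chi_n(t)=\mathbb Ee^{in\theta t/\delta}$, so that $\chi_n(\delta)=s_n$.

*Proof of Proposition 4.1(i) under (A3′).* The flow from $\mu_*$ is constant and its field is zero. By Itô's formula, (4.2) is diagonal in the Fourier basis. Explicitly, $\langle e^{in\cdot},\Delta_t\rangle=e^{-\sigma_nt}g_n(t)\langle e^{in\cdot},v\rangle$, where
$$g_n(t)=\chi_n(t)+\beta_n\int_0^t\chi_n(t-r)g_n(r)\,dr .$$
Choose $\delta$ as in Lemma 4.2 and such that $2\delta\sum_{n\ne0}|\beta_n|\le1$. Since $|\chi_n|\le1$,
$$|g_n(\delta)-s_n|\le e^{|\beta_n|\delta}-1\le2\delta|\beta_n| .$$
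Hence $s\mapsto(s_n-g_n(\delta))_{n\ge1}$ is a continuous self-map of the compact convex set $\{s:|s_n|\le2\delta|\beta_n|\}\subset\ell^1$. At a Schauder fixed point, $g_n(\delta)=0$ for all $n\neq0$. Lemma 4.2 applies. ∎

*Proof of Proposition 4.1(ii) under (A3).* Along the flow of a rotation, put $m_n=\langle e^{in\cdot},\mu_t\rangle$ and $q_n^\theta=\mathbb E[e^{inz(t)}\mid\theta]$. Then $m_n=\mathbb Eq_n^\theta$ and
$$\dot q_n^\theta=(in\theta/\delta-\sigma_n)q_n^\theta+in\sum_{k\in\pm S}F_km_kq^\theta_{n-k}.$$
Let $r=\max_{n\in S}|m_n(0)|$. For small $\delta$, Duhamel's formula and Gronwall's lemma give, uniformly in $s$ and in the initial law,
$$|m_n(t)|\le2r,\qquad|m_n(\delta)-e^{-\sigma_n\delta}s_nm_n(0)|\le C\delta r\qquad(n\in S,\ t\le\delta).\tag{4.3}$$
If $r=0$, the field vanishes throughout the stage, and the rotation with $s=0$ produces exactly $\mu_*$. It is therefore enough to reach $r=0$.

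Suppose $r>0$, and let $A=\{n\in S:|m_n(0)|=r\}$. Restrict $s$ to be supported on $\pm A$. Put $\rho(s)=\max_{n\in S\setminus A}|m_n(\delta)|$, with $\rho=0$ if $A=S$. By (4.3), $\rho(s)\le C\delta r$. The map
$$s_n\longmapsto s_n+e^{\sigma_n\delta}\,\frac{\rho(s)-m_n(\delta)}{m_n(0)},\qquad n\in A,$$
has components of modulus at most $C'\delta$, again by (4.3). It is continuous, because by (3.1) the flow depends continuously on the law of $\theta$ in total variation.

Take $\delta$ with $2|S|C'\delta\le1$. Brouwer's theorem on the polydisc of radius $C'\delta$ gives an $s$ with $m_n(\delta)=\rho(s)$ for all $n\in A$. After this rotation, either all modes in $S$ vanish, or the set of modes of maximal modulus strictly contains $A$. At most $|S|$ rotations therefore lead to $r=0$. ∎

Both constructions use controls bounded by $\pi/\delta$.

### 4.3. Exact observations

An agent who sees its state can cancel any precomputed field.

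*Proof of Proposition 4.1(ii) under (A2).* Let $\theta$ be uniform on $[-\pi,\pi]$, and let $\bar\mu_t$ be the law of $z(0)+\theta t+\sigma w(t)$ with $z(0)\sim p$. The control $u=\theta-f[z,\bar\mu_t]$ has flow $\bar\mu$, and $\bar\mu_1=\mu_*$. ∎

*Proof of Proposition 4.1(i) under (A2).* Place the stage on $[-\delta_1,\delta]$, where $0<\delta_1<\delta$. Let $P_t$ be the heat semigroup generated by $\frac12\sigma^2\partial^2$. The parameter of the stage is a measurable family $(s^x)_{x\in\mathbb T}$ of $C^1$ functions satisfying
$$|s|:=\sup_x\|s^x\|_{C^1}\le\tfrac12,\qquad\int s^x(z)\,dz=0,\qquad\int s^x(z)\,dx=0.\tag{4.4}$$
Put $H_t^x=1+P_{\delta-t}s^x$ for $0\le t\le\delta$.

We first describe the motion in the absence of any field. The agent records its initial state $x$ and draws $\theta\in[-\pi,\pi]$ with Lebesgue density $H^x_{\delta_1}(x+\theta)/2\pi$. It moves with drift $\theta/\delta_1$ on $[-\delta_1,0]$, so that $z(0)$ has density $P_{\delta_1}H^x_{\delta_1}=H^x_0$. On $[0,\delta]$ it moves with drift $\sigma^2\partial\log H_t^x(z)$. By the Fokker–Planck equation, $z(t)$ then has density $H_t^x$.

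Let $p_t^x$ denote the law of $z(t)$ for $t\in[-\delta_1,\delta]$, and put $\bar\mu_t=\int p_t^x\,dx$. The actual control is the drift just described minus $f[z,\bar\mu_t]$. Its flow from $\mu_*$ is $\bar\mu$. Moreover $p^x_\delta=1+s^x$ and $\bar\mu_\delta=\mu_*$.

We next estimate the response to an additional field $b$. Write $|b|=\sup_t(\|b_t\|_\infty+\operatorname{Lip}b_t)$, and put
$$\rho_t^x=\mathcal D_t(\delta_x,b),\qquad\mathcal D_t^sb=\mathcal D_t(\mu_*,b)=\int\rho_t^x\,dx.$$
For $t\le0$ we have $\|\rho^x_t\|\le C\sqrt{\delta_1}|b|$. Since $s$ enters only through the density of $\theta$, the same bound serves as a Lipschitz constant in $s$. For $t\ge0$, substituting $\rho=H\psi$ in the linearized Fokker–Planck equation gives $\partial_t\psi=\frac12\sigma^2\partial^2\psi-\partial(bH)/H$. Therefore
$$\rho_t^x=H_t^x\Big[P_t\big(\rho_0^x/H_0^x\big)-\int_0^tP_{t-r}\big(\partial b_r+b_r\,\partial H_r^x/H_r^x\big)\,dr\Big].$$
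Use $\|P_rg\|_{C^1}\le Cr^{-1/2}\|g\|_\infty$ and $\|P_\delta v\|_{C^1}\le C_\delta\|v\|$ to obtain
$$\|\rho_t^x\|\le C(\sqrt{\delta_1}+\delta)|b|,\qquad\|\rho_\delta^x\|_{C^1}\le(C_\delta\sqrt{\delta_1}+C\sqrt\delta)|b| .$$
The maps from $s$ to $H\in C^1$, to $1/H\in L^\infty$ and to $\partial H/H\in L^\infty$ are uniformly Lipschitz. So bounds of the same form hold for the Lipschitz constants in $s$. Given $\varepsilon>0$, we can therefore choose $\delta$ and then $\delta_1$ so that
$$\begin{aligned}\sup_t\|\mathcal D_t^sb\|+\|\mathcal D^s_\delta b\|_{C^1}&\le\varepsilon|b|,\\ \sup_t\|(\mathcal D_t^s-\mathcal D_t^{\tilde s})b\|+\|(\mathcal D^s_\delta-\mathcal D^{\tilde s}_\delta)b\|_{C^1}&\le\varepsilon|b|\,|s-\tilde s| .\end{aligned}\tag{4.5}$$

Choose $K>0$ with $|f[\cdot,v]|\le K\|v\|$ for all signed measures $v$. Consider the equations
$$s^x=-\mathcal D^s_\delta b^x,\qquad b^x_t=f\big[\cdot\,,p_t^x-\bar\mu_t+\mathcal D_t^sb^x\big]\tag{4.6}$$
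for measurable families that satisfy (4.4), $\sup_x|b^x|\le3K$ and $\int b^x\,dx=0$. If $3K\varepsilon\le\frac12$, the right side of (4.6) preserves these constraints. The norm bounds follow from (4.5). The integral constraints follow from linearity and from the fact that $\mathcal D_t^sb$ has mass zero.

Suppose two inputs differ by $d_s$ in $s$ and by $d_b$ in $b$. Since $\|p_t^x-\tilde p_t^x\|\le d_s$, the two components of the output differ by at most
$$\varepsilon d_b+3K\varepsilon d_s\qquad\text{and}\qquad K(2d_s+\varepsilon d_b+3K\varepsilon d_s).$$
For small $\varepsilon$ the map is thus a contraction for the complete metric $d_s+d_b/(8K)$, and (4.6) has a solution.

For this $s$ and any $v$ of mass zero,
$$\Delta_t=\int\big(p_t^x-\bar\mu_t+\mathcal D_t^sb^x\big)\,v(dx)$$
solves (4.2), and $\Delta_\delta=\int(s^x+\mathcal D^s_\delta b^x)\,v(dx)=0$. Lemma 4.2 applies. The control is bounded by $\pi/\delta_1+\sigma^2+\|f\|_\infty$. ∎

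## 5. The $\epsilon$-Nash Property Uniformly in the Horizon

**Theorem 5.1 (Main Result).** *Assume (A0), (A1) and either (A2) or (A3). Let $\bar u\ge\bar u_0(f,\sigma)$. Then there is a constant $C$ such that*
$$\epsilon(N,T)\le\frac C{\log N}\qquad\text{for all }N\ge3\text{ and all }T>0 .$$
*The bound is achieved by a profile in which all agents use the same privately randomized strategy, which depends on $N$ and $T$. Under (A3′) the same holds with the bound $C\log\log N/\log N$.*

*Proof.* Since $L$ is bounded, we may assume that $N$ is large. Set
$$\ell=\frac{\log N}{20C_0},\qquad k=\lceil\log_2\log_2N\rceil,\qquad B=\lceil T/\ell\rceil .$$

*Step 1: the strategy.* Divide $[0,T]$ into equal rounds $j=0,\dots,B-1$. Their length is at most $\ell$, and it is at least $\ell/2$ if $B\ge2$.

A *play* of length $\tau$ is a stage given by Lemma 3.4 with $\varepsilon=\tau/N$. Its flow is called nominal and is denoted by $\bar\mu$. Round $0$ is a play from $\mu_0$. Each later round consists of a reset followed by a play from $\mu_*$. Let $p_j$ be the nominal law at the end of round $j-1$. The reset in round $j\ge1$ is as follows.

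- If $k$ divides $j$, it consists of $k$ repetitions of $\mathcal R$.
- Otherwise it consists of a pause, then a stage mapping $\Pi p_j$ to $\mu_*$, then $\mathcal R$ once.

For large $N$ each reset fits in its round. The total duration of the resets is at most $C(B-1)\le CT/\log N$.

*Step 2: tracking.* Let agent $i$ use any centralized strategy, and let the others conform. Call round $j$ *good* if $k$ divides $j$, or if $W(\mu^N,p_j)\le N^{-1/10}$ at its start.

Condition on the history up to the start of a good round $j\ge1$, and consider the flow of that round from the current empirical measure. At the end of the reset this flow is within $CN^{-1/5}$ of $\mu_*$ in total variation. For the first kind of reset, this holds because $\|\mathcal R^kp-\mu_*\|\le4\cdot2^{-2^k}\le4/N$ for all $p$. For the second kind, Lemma 3.3(ii) and (i) bound the distance from $\mu_*$ just before $\mathcal R$ by $CN^{-1/10}$, and $\mathcal R$ squares it.

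Since $e^{C_0\ell}=N^{1/20}$, Lemma 3.3(i) and (iii) show that, during the play and for $|g|\le1$, the conditional expectation of
$$|\langle g,\mu_t^N-\bar\mu_t\rangle|+W(\mu_t^N,\bar\mu_t)$$
is at most $CN^{-3/20}$. In round $0$ the same bound holds without conditioning. By Markov's inequality, the probability that a given round is good and the next is not is at most $CN^{-1/20}$. Every $k$th round is good by definition. Hence, at every time in every play,
$$\mathbb E|\langle g,\mu_t^N-\bar\mu_t\rangle|+\mathbb E\,W(\mu_t^N,\bar\mu_t)\le CkN^{-1/20}.\tag{5.1}$$

*Step 3: costs.* Fix a play on $[t_0,t_0+\tau]$, with value function $V$ and nominal initial law $p\in\{\mu_0,\mu_*\}$. Let $P^\circ$ agree with the true law $P$ up to time $t_0$. After $t_0$, under $P^\circ$, delete the contribution of agent $i$ from the other drifts and drive agent $i$ by $f[\cdot,\bar\mu]$.

By (5.1), the relative entropy of $P$ with respect to $P^\circ$, up to time $t_0+\tau$, is at most
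$$C\tau/N+C\int_{t_0}^{t_0+\tau}\mathbb E\,W(\mu_t^N,\bar\mu_t)^2dt\le C\ell kN^{-1/20}.$$
Thus $\|P-P^\circ\|\le CN^{-1/50}$. Using (5.1) once more,
$$\Big|\mathbb E\int_{t_0}^{t_0+\tau} L[z_i,u_i,\mu^N_t]\,dt-\mathbb E^\circ\int_{t_0}^{t_0+\tau} L[z_i,u_i,\bar\mu_t]\,dt\Big|\le C\tau N^{-1/50}.\tag{5.2}$$

Under $P^\circ$, given the history at $t_0$, the other agents only supply agent $i$ with independent randomization. In a round $j\ge1$, the second expectation in (5.2) is therefore at least $\inf_xV(0,\delta_x)$. By Lemma 3.5 this is at least $V(0,p)-C$. In round $0$ the other agents are also independent of $z_i(0)$, so the lower bound is $V(0,p)$ itself.

Now let agent $i$ conform. By symmetry the law of $z_i(t_0)$ is $\mathbb E\mu^N_{t_0}$. By (5.1) this is within $CkN^{-1/20}$ of $p$ in total variation. The agent's true cost during the play is then at most
$$V(0,p)+C\tau N^{-1/50}.\tag{5.3}$$

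Summing over all plays and resets, the total gain from any deviation is at most $CTN^{-1/50}+C(B-1)\le CT/\log N$. Division by $T$ proves the first assertion.

Under (A3′), use $\mathcal R^k$ for every reset. Every round is then good, and the resets occupy a total time of at most $CkT/\log N$. The rest of the argument is unchanged. ∎

**Remark 5.2.** For $T\le\ell$ there is no reset, and the proof gives $\epsilon(N,T)\le CN^{-1/50}$. The logarithmic rate can thus arise only for horizons of order $\log N$ or longer.

## 6. Instability under Arbitrary Decentralized Strategies

In this section $f(x,x')=F(x'-x)$, where $F$ is a real trigonometric polynomial of mean zero. The observations may be exact or noisy. Put
$$\lambda_n=\beta_n-\sigma_n,\qquad\lambda=\max_{n\in S}\operatorname{Re}\lambda_n .$$
The condition $\lambda>0$ says that $\mu_*$ is linearly unstable for the uncontrolled dynamics; compare [13]. Define the order parameter and the *activity* of the population by
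$$m(t)=\big(\langle e^{in\cdot},\mu_t^N\rangle\big)_{n\in S},\qquad\mathcal A(t)=|m(t)|^2+\frac1N\sum_ju_j(t)^2 .$$
Let $\mathcal F_t$ be generated by all seeds and by all states and observations up to time $t$.

**Theorem 6.1.** *Suppose $\lambda>0$. Fix $K>1/(2\lambda)$ and put $\tau=\lceil K\log N\rceil$. There are $\eta,c>0$ and $N_0$ with the following property. For $N\ge N_0$, every profile of local strategies with values in $U$, and every $t_0\in[0,T-\tau]$,*
$$P\Big(\int_{t_0+r}^{t_0+r+1}\mathcal A\,dt>\eta^2\ \text{ for some }r\in\{0,\dots,\tau-1\}\ \Big|\ \mathcal F_{t_0}\Big)\ge c .$$
*In particular, for $T\ge\tau$ and a possibly smaller $c$,*
$$\frac1T\,\mathbb E\int_0^T\mathcal A\,dt\ge\frac c{\log N}.\tag{6.1}$$

*Proof.* After conditioning on $\mathcal F_{t_0}$ and shifting time, the initial states are deterministic and the strategies are still local. So we take $t_0=0$. Choose $\alpha$, different from every $\operatorname{Re}\lambda_n$, with
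$$\max\{1/(2K),\ \lambda-\sigma^2/4\}<\alpha<\lambda .$$
Then $e^{-\alpha\tau}\le N^{-1/2}$. Put $\|g\|_\alpha^2=\int_0^\tau e^{-2\alpha t}|g|^2dt$.

A bounded path $a:[0,\tau]\to\mathbb C^S$ defines the field $\sum_{k\in\pm S}F_ka_k(t)e^{-ikx}$, where $a_{-k}=\bar a_k$. The true field corresponds to $a=m$. Define
$$q_n^a(t)=\frac1N\sum_jQ^a_j\big[e^{inz_j(t)}\big],\quad v_n^a(t)=\frac1N\sum_jQ_j^a\big[u_j(t)e^{inz_j(t)}\big],\quad \Gamma^a(t)=\frac1N\sum_jQ_j^a\big[u_j(t)^2\big],$$
and write $q^a=(q^a_n)_{n\in S}$. We have $q_0^a=1$, and Itô's formula gives
$$\dot q_n^a=-\sigma_nq_n^a+in\sum_{k\in\pm S}F_ka_kq^a_{n-k}+in\,v_n^a.\tag{6.2}$$

We will choose a small $\eta\in(0,1)$, then a large $A$, and finally $N_0$. Constants $C$ are independent of $\eta$ and $A$, and constants $C_\eta$ are independent of $A$. Define $t_1$ by $e^{-\sigma^2t_1/2}=\eta$, and fix $n_*\in S$ with $\operatorname{Re}\lambda_{n_*}=\lambda$. Let $b^*$ be the path whose only nonzero coordinate is
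$$b^*_{n_*}(t)=AN^{-1/2}e^{it\operatorname{Im}\lambda_{n_*}}\mathbf 1_{[t_1,t_1+1]}(t).$$
We take $N$ so large that $t_1+1\le\tau$ and $2A^2/N\le\eta^2$.

For $b\in\{0,b^*\}$, let $P^b$ be the law of the system when the field of $b$ is added to every drift. Let $\mathcal Q$ be the event that $\int_r^{r+1}\mathcal A\,dt\le\eta^2$ for all $r\in\{0,\dots,\tau-1\}$. We show that $P^0(\mathcal Q)$ and $P^{b^*}(\mathcal Q)$ cannot both be at least $\frac12$.

*Step 1: reduction to deterministic paths.* Suppose $P^b(\mathcal Q)\ge\frac12$. We claim that there is a path $a$ with
$$\|a-b-q^a\|_\alpha\le CN^{-1/2},\qquad\int_r^{r+1}\big(|a|^2+\Gamma^a\big)dt\le4\eta^2\quad(0\le r<\tau).\tag{6.3}$$
Apply Lemma 3.2 with the added drift absorbed into the strategies. It gives
$$\mathbb E^b\|m-q^{m+b}\|_\alpha^2\le\frac CN\int_0^\infty(1+t)e^{-2\alpha t}dt.$$
So, for a suitable $C$, the first bound holds for $a=m+b$ with probability at least $\frac34$.

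Next apply Lemma 3.2 to $\bar u^{-2}\int_r^{r+1}u_j^2dt$. Outside an event of probability $C\tau(1+\tau)/(N\eta^4)$, the integrals of $\Gamma^{m+b}$ and of $N^{-1}\sum_ju_j^2$ over each $[r,r+1]$ differ by at most $\eta^2$. For large $N$, these two favorable events and $\mathcal Q$ have a common point. At that point $a=m+b$ satisfies (6.3).

*Step 2: the difference of two such paths.* Suppose that $a$ satisfies (6.3) with $b=0$, and that $a'$ satisfies it with $b=b^*$. Put
$$\Delta=a'-a,\qquad D=q^{a'}-q^a,\qquad Z=\Delta-b^*-D,\qquad I(t)^2=\int_0^t|\Delta|^2dr .$$
Then $\|Z\|_\alpha\le CN^{-1/2}$ and $D(0)=0$. By (6.2), for $n\in S$,
$$\dot D_n=\lambda_nD_n+G_n,\qquad G_n=\beta_n(b^*_n+Z_n)+R_n,\tag{6.4}$$
where
$$R_n=in\sum_{k\in\pm S,\ k\ne n}F_k\Big(\Delta_kq^{a'}_{n-k}+a_k\big(q^{a'}_{n-k}-q^a_{n-k}\big)\Big)+in\big(v_n^{a'}-v_n^a\big).$$
Inequality (3.1) gives
$$|q_l^{a'}-q_l^a|\le CI,\qquad|v_n^{a'}-v_n^a|\le C(\Gamma^a+\Gamma^{a'})^{1/2}I .$$
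The second bound is the key point: a control of small energy has a small response to the field, however irregular the strategy is.

For $0<|l|\le2\max S$, (6.2), (6.3) and $|v_l^{a'}|^2\le\Gamma^{a'}$ yield $|q_l^{a'}(t)|\le e^{-\sigma^2t/2}+C\eta$. Thus
$$|R|\le C(e^{-\sigma^2t/2}+\eta)|\Delta|+CgI,\qquad g^2=|a|^2+\Gamma^a+\Gamma^{a'}.$$
By (6.3) and an exchange of summation and integration,
$$\|gI\|_\alpha^2\le8\eta^2\sum_{r=0}^{\tau-1}e^{-2\alpha r}I(r+1)^2\le C\eta^2\|\Delta\|_\alpha^2 .$$
On $[0,t_1)$ we have $b^*=0$, so $|\Delta|\le|Z|+CI$. Gronwall's lemma gives $I(t_1)\le C_\eta N^{-1/2}$. After time $t_1$ we have $e^{-\sigma^2t/2}\le\eta$. Consequently
$$\|R\|_\alpha\le C\eta\|\Delta\|_\alpha+C_\eta N^{-1/2}.\tag{6.5}$$

*Step 3: the contradiction.* Integrate (6.4) forward from $0$ when $\operatorname{Re}\lambda_n<\alpha$, and backward from $\tau$ when $\operatorname{Re}\lambda_n>\alpha$. Since $|D_n(\tau)|\le2$, Young's inequality gives $\|D\|_\alpha\le C\|G\|_\alpha+Ce^{-\alpha\tau}$. Combining this with (6.5), we obtain for small $\eta$
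$$\|\Delta\|_\alpha\le C\|b^*\|_\alpha+C_\eta N^{-1/2},\qquad\|R\|_\alpha\le C\eta\|b^*\|_\alpha+C_\eta N^{-1/2}.$$
For $n=n_*$, equation (6.4) also gives
$$\Big|\int_0^\tau e^{-\lambda_nt}G_n\,dt\Big|=e^{-\lambda\tau}|D_n(\tau)|\le2N^{-1/2}.$$
Since $\beta_{n_*}\ne0$ and $\lambda>\alpha$, the Cauchy–Schwarz inequality implies
$$\Big|\int_0^\tau e^{-\lambda_{n_*}t}b^*_{n_*}dt\Big|\le C\eta\|b^*\|_\alpha+C_\eta N^{-1/2}.$$
The left side is at least $e^{-\lambda}e^{-(\lambda-\alpha)t_1}\|b^*\|_\alpha$. Because $\lambda-\alpha<\sigma^2/4$, this is at least $e^{-\lambda}\sqrt\eta\,\|b^*\|_\alpha$. For small $\eta$ it follows that $\|b^*\|_\alpha\le C_\eta N^{-1/2}$. But $\|b^*\|_\alpha\ge AN^{-1/2}e^{-\alpha(t_1+1)}$, which is a contradiction for large $A$.

*Step 4: removing the added drift.* We have shown that $P^0(\mathcal Q^c)>\frac12$ or $P^{b^*}(\mathcal Q^c)>\frac12$. The density $dP^{b^*}/dP^0$ has second moment at most $\exp(CN\int|b^*|^2dt)=e^{CA^2}$. By the Cauchy–Schwarz inequality, $P^0(\mathcal Q^c)\ge\frac14e^{-CA^2}$ in either case.

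Summing over $\lfloor T/\tau\rfloor$ disjoint windows gives (6.1). ∎

## 7. An Explicit Example with Error of Order $1/\log N$

Consider oscillators whose dynamics pull them together and whose costs penalize synchrony:
$$f(x,x')=\kappa\sin(x'-x),\qquad L(x,u,x')=u^2+\gamma\cos(x-x'),\qquad\mu_0=\mu_* .\tag{7.1}$$
The observations are either exact, or noisy with $h(x)=\varrho\,(\cos x,\sin x)$. Here $S=\{1\}$ and $\lambda=(\kappa-\sigma^2)/2$. By an *MFG solution* we mean a decentralized strategy that is optimal against its own flow.

**Theorem 7.1.** *Let $\kappa>\sigma^2$, $\gamma\ge16\kappa^2$ and $\bar u\ge\max\{\kappa,\bar u_0\}$. In the noisy case, let $\varrho\ge\varrho_0$ for a sufficiently large $\varrho_0=\varrho_0(\kappa,\sigma)$. Then the following hold for the game (7.1).*

*(i) For every $T$, the only MFG solution, up to null sets, is $u=0$ with $\mu_t=\mu_*$.*

*(ii) There are $c,C>0$ such that, for all large $N$ and $C\log N\le T\le cN/\log^2N$,*
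$$\frac c{\log N}\le\epsilon(N,T)\le\frac C{\log N}.$$

*Proof.* We first construct a strategy for a single agent with a uniform initial state. Let $m$ and $\hat m$ be given paths in the closed unit disc, where $m$ is the order parameter and $\hat m$ is the agent's estimate of it. The field is $\kappa\operatorname{Im}(me^{-ix})$, and the running cost is $u^2+\gamma\operatorname{Re}(\bar me^{ix})$.

In the noisy case, identify $\mathbb R^2$ with $\mathbb C$. For $t\ge\delta$, let $\zeta(t)$ be the projection of $(y(t)-y(t-\delta))/(\varrho\delta)$ onto the unit disc, and put $\zeta=0$ before time $\delta$. In the exact case put $\zeta=e^{iz}$. The agent uses
$$u=-\kappa\operatorname{Im}(\hat m\bar\zeta).\tag{7.2}$$
Its total drift $b$ is bounded by $2\kappa$. Hence, for $t\ge\delta$,
$$\mathbb E|\zeta-e^{iz}|\le\varepsilon_0:=2\kappa\delta+\sigma\sqrt\delta+\frac{\sqrt2}{\varrho\sqrt\delta},$$
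and in the exact case we may take $\varepsilon_0=\delta=0$. It follows that
$$\mathbb E|b|\le\kappa(\varepsilon_0+\mathbf 1_{t<\delta})|m|+\kappa|m-\hat m| .$$

The function $q=\mathbb Ee^{iz}$ satisfies $q(0)=0$ and $|\dot q+\frac12\sigma^2q|\le\mathbb E|b|$. Young's inequality in $L^2(0,T)$ gives
$$\|q\|_2\le C(\varepsilon_0+\sqrt\delta)\|m\|_2+C\|m-\hat m\|_2 ,$$
where $C$ depends only on $\kappa$ and $\sigma$. Choose $\delta$ and then $\varrho_0$ so that the first coefficient is at most $\frac14$. Since $2\kappa^2\le\gamma/8$, the integrated cost of (7.2) is at most
$$\kappa^2\|\hat m\|_2^2+\gamma\|q\|_2\|m\|_2\le\frac\gamma2\|m\|_2^2+C\|m-\hat m\|_2^2 .\tag{7.3}$$

(i) An MFG solution with order parameter $m$ has integrated cost $\mathbb E\int u^2dt+\gamma\|m\|_2^2$. Comparison with (7.3) for $\hat m=m$ forces $u=0$ and $m=0$, and hence $\mu_t=\mu_*$. Conversely, $u=0$ is optimal against $\mu_*$, because $L[x,u,\mu_*]=u^2$.

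(ii) The upper bound is Theorem 5.1. For the lower bound, fix a decentralized profile $u$ and set
$$\mathcal M=\frac1T\mathbb E\int_0^T|m|^2dt,\qquad\mathcal E=\frac1{NT}\sum_j\mathbb E\int_0^Tu_j^2\,dt .$$
Then $N^{-1}\sum_iJ_i(u)=\mathcal E+\gamma\mathcal M$.

Let agent $i$ deviate to (7.2), where $\hat m$ estimates $m^{-i}=N^{-1}\sum_{j\ne i}e^{iz_j}$. In the exact case take $\hat m=m^{-i}$. In the noisy case put $\delta_N=N^{-1/2}$, take $\hat m=0$ before time $\delta_N$, and afterwards let $\hat m$ be the projection onto the unit disc of
$$\frac1{N\varrho\delta_N}\sum_{j\ne i}\big(y_j(t)-y_j(t-\delta_N)\big).$$
This defines a centralized strategy $v_i$. Under $P^{-i}$, for $t\ge\delta_N$,
$$\mathbb E|\hat m-m^{-i}|^2\le C\big(\delta_N+(N\delta_N)^{-1}\big)\le CN^{-1/2}.$$

Under $P^{-i}$, condition on the other agents and apply (7.3) with $m=m^{-i}$. The law of those agents does not depend on the control of agent $i$. Use Lemma 3.1 once for the deviation and once for the original profile. Since all time averages involved are bounded, we obtain for $T\ge1$
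$$J_i(v_i,u_{-i})\le\frac\gamma2\mathcal M+C\sqrt{T/N}.$$
Averaging over $i$ and applying (6.1),
$$\max_i\big(J_i(u)-J_i(v_i,u_{-i})\big)\ge\mathcal E+\frac\gamma2\mathcal M-C\sqrt{T/N}\ge\frac{c'}{\log N}-C\sqrt{T/N}.$$
For $T\le cN/\log^2N$ with $c$ small, the right side is at least $c'/(2\log N)$. ∎

## 8. Comparison with Other Solution Concepts

The lower bound in Theorem 7.1 uses centralized deviations, as does the equilibrium notion of [12]. The logarithmic scale also appears when deviations are restricted to be decentralized.

**Corollary 8.1.** *In the game of Theorem 7.1 there are $c,C>0$ such that the following holds for large $N$ and $C\log N\le T\le cN/\log^2N$. Every decentralized profile that is a $c/\log N$-Nash equilibrium against decentralized deviations satisfies $\mathcal M\ge c/\log N$.*

*Proof.* For the deviation $u_i=0$, the computation preceding (7.3) gives $\|q\|_2\le2\kappa\sigma^{-2}\|m\|_2$. If the profile is $\varepsilon$-Nash, the argument for Theorem 7.1(ii) then yields $\mathcal E\le\varepsilon+C\mathcal M+C\sqrt{T/N}$. Combine this with (6.1). ∎

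In particular this applies to every exact equilibrium of the game with private information. Independent agents distributed according to the unique MFG solution would have $\mathcal M=1/N$.

The same rate governs the cooperative problem.

**Corollary 8.2.** *Let $F$ be as in Theorem 6.1, with $\lambda>0$, $\mu_0=\mu_*$ and $\bar u\ge\bar u_0$. For large $N$ and all $T\ge C\log N$, the infimum of $T^{-1}\mathbb E\int_0^T\mathcal A\,dt$ over decentralized profiles lies between $c/\log N$ and $C/\log N$.*

*Proof.* The lower bound is (6.1). For the upper bound take $L=u^2+\sum_{n\in S}\cos n(x-x')$, so that the population average of the running costs is $\mathcal A$. In the proof of Theorem 5.1 every play may be taken to be $u=0$, with flow $\mu_*$ and $V=0$. The bound follows from (5.3) and the total duration of the resets. ∎

## 9. Conclusions

For games on the circle that satisfy (A2) or (A3) and have a sufficiently large control range, decentralized strategies form a $C/\log N$-Nash equilibrium over every horizon. The strategies alternate ordinary MFG play with brief resets. Within each class the rate cannot be improved: an unstable uniform distribution forces episodes of macroscopic activity at intervals of order $\log N$, and in the example an agent with access to the other observations gains at that rate. We have not determined whether the upper bound holds for noisy observations with interactions that are not translation invariant, or for small control ranges.
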